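# The precision needed by shift-and-invert Lanczos with interleaved infinite poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-memory Lanczos method of Casulli and Simunec allows a shift-and-invert outer iteration, provided that an infinite pole is inserted every $m$ steps. We determine the worst-case precision that this outer iteration needs when each step is subject to arbitrary small local errors. Let $A$ be symmetric positive definite with condition number $\kappa$, let the finite pole be minus the geometric mean of its extreme eigenvalues, and fix the cycle lengths. For every $m\ge3$ and large $\kappa$ we construct an example in which two recurrence coefficients are perturbed by relative amounts at most $\exp(-c\kappa^{1/4})$ and everything else is exact. Every approximation to $A^{-1}b$ then has relative energy error at least $1/2$, however long the iteration runs. Conversely, local errors below $\varepsilon^{C\kappa^{1/4}}$ guarantee that some iterate has relative energy error at most $\varepsilon$. In this error model, $\Theta(\kappa^{1/4})$ bits are therefore necessary and sufficient to halve the error, whereas $O(\log\kappa)$ bits suffice for $m=2$.

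## 1. Introduction

Consider the computation of $f(A)b$, where $A$ is a large symmetric positive definite matrix, $b$ is a unit vector and $f$ is a Markov function of the form
$$f(x)=\int_{[0,\infty)}\frac{d\mu(\tau)}{x+\tau},\qquad \mu\ge0. \tag{1.1}$$
Examples are $x^{-1}$ and $x^{-1/2}$. A Krylov method with limited memory cannot reorthogonalize against its whole basis, so its reliability depends on how a short recurrence responds to rounding errors.

For polynomial Lanczos this is well understood. Paige [14] proved that the computed Ritz values stay close to the spectral interval even after orthogonality is lost, and Greenbaum [10] gave a backward analysis; see [4] for a recent simplified treatment. As a result, the error bounds based on polynomial approximation on an interval survive in finite precision [9], and a logarithmic number of bits suffices [13].

Casulli and Simunec [3] reduce the storage of Lanczos by compressing the basis every $m$ steps. In exact arithmetic their algorithm reproduces the outer Krylov method, up to a rational approximation error. The outer method may be the short rational Lanczos recurrence of [7, 11], but each compression requires an infinite outer pole. Their shift-and-invert variant therefore interrupts the repeated finite pole once per cycle [3, Section 5.3]. With polynomial outer iterations they observe the same finite precision behavior as Lanczos [3, Section 5.4], and a related polynomial method for Lyapunov equations is analyzed in finite precision in [2].

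Less is known about rational recurrences. Palitta, Pozza and Simoncini [16] give preliminary results and experiments suggesting that rounding errors accumulate as in the polynomial case, and leave a full analysis open. The stability of basis construction in extended Krylov methods is studied in [12]. We are not aware of an earlier proof that a rational Lanczos iteration can stagnate permanently, or of matching bounds on the precision it needs.

In this work we determine how far the guarantees of [3] extend to inexact shift-and-invert outer iterations. For fixed cycle lengths with $m\ge3$, two perturbations of size $\exp(-c\kappa^{1/4})$ can prevent convergence forever (Theorem 3.1). This size is optimal up to the constant $c$ (Theorem 4.1). The perturbations are chosen adversarially, so the lower bound applies to any analysis based on the size of the local errors. It is not a statement about a particular rounding mode.

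The paper is organized as follows. Section 2 describes the iteration and derives identities for its Gram matrix. Section 3 constructs the example. Section 4 proves the matching upper bound and compares the results with those for other outer iterations. Section 5 concludes.

### 1.1. Notation

All matrices are real. We write $e_j$ for the unit vectors, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_A^2=x^TAx$. The principal submatrix of $X$ on an index set $\mathcal I$ is $X_{\mathcal I}$. The integers $k\ge1$ and $m\ge2$ are fixed; as in [3], the first cycle has $k+m$ steps and the others have $m$. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$ and $m$.

## 2. Background

### 2.1. The outer iteration

We scale $A$ so that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$, with $\kappa\ge2$. The finite pole is $-1$, the usual single pole for (1.1); see [1, Section 6.1].

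The indices $p_0=1$ and $p_i=k+im+1$, $i\ge1$, carry the infinite poles, and we call them *special*. The indices strictly between $p_{i-1}$ and $p_i$ form the $i$-th *segment*, which ends at $N_i=p_i-1$. Put $d_j=0$ for special $j$ and $d_j=-1$ otherwise, and let $M_j=I-d_jA$. With an error term $\Delta_j$, the recurrence of [3, Algorithm 2] is
$$\beta_jM_{j+1}q_{j+1}+\alpha_jM_jq_j+\beta_{j-1}M_{j-1}q_{j-1}=Aq_j+\Delta_j,\qquad q_1=b,\quad\beta_0=0. \tag{2.1}$$
Let $\omega_j=\beta_jq_j^Tq_{j+1}$. Step $j$ is *exact* if $\Delta_j=0$ and $\omega_j=0$. These conditions determine $\alpha_j$, since $q_j^TM_{j+1}^{-1}M_jq_j>0$. Then $\beta_j\ge0$ normalizes $q_{j+1}$; if $\beta_j=0$, we let $q_{j+1}$ be any unit vector.

**Definition 2.1.** A *$u$-run* is an infinite sequence of unit vectors $q_j$ and scalars $\alpha_j\in\mathbb R$, $\beta_j\ge0$ that satisfies (2.1) with
$$\|\Delta_j\|,\ |\omega_j|\le u\,(1+|\alpha_j|+\beta_{j-1}+\beta_j).$$
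We call $\log_2(1/u)$ the number of bits.

This is the analogue of Paige's local error model. It describes an implementation with backward stable products and solves, where $u$ exceeds the unit roundoff by a factor polynomial in $\kappa$ and in the order of $A$.

Let $N=N_i$, $Q=[q_1\dots q_N]$, $r=\beta_Nq_{N+1}$ and $d=\operatorname{diag}(d_1,\dots,d_N)$. Let $H$ be the symmetric tridiagonal matrix of order $N$ with entries $\alpha_j,\beta_j$, and put $K=I+dH$ and $P=H+K$. Then
$$AQK=QH+re_N^T-\Delta,\qquad \Delta=[\Delta_1\dots\Delta_N]. \tag{2.2}$$
For a segment $\mathcal I$, put $J=I-H_{\mathcal I}$. The columns of $K$ indexed by $\mathcal I$ are those of $J$, padded with zeros. The special rows of $K$ and the nonspecial rows of $P$ are rows of the identity. In particular, $K$ is invertible if and only if every $J$ is.

In that case the projected matrix is $T=HK^{-1}$. It is symmetric because $K^TH=H+HdH$, and the projected matrices of earlier cycles are leading principal submatrices of it. We also have
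$$K^{-1}=I-dT,\qquad I+T_{\mathcal I}=J^{-1},\qquad T^{-1}=H^{-1}+d, \tag{2.3}$$
the last identity when $H$ is invertible. Writing $Q_i,T_i$ for the matrices at $N=N_i$, the $i$-th iterate is
$$y_i=Q_if(T_i)e_1 .$$
We take this formula to be evaluated exactly. For $f(x)=1/x$, it is also the $i$-th iterate of [3, Algorithm 3] whenever $0$ is an inner pole and the compressions are defined and exact. Indeed, the proof of [3, Proposition 4.1] uses the block structure of $T$ but not the orthogonality of $Q$.

### 2.2. Identities for the Gram matrix

We adapt Paige's commutator argument [14]. The results of this subsection hold for any choice of special indices that includes $1$ and has segments of length between $1$ and $k+m$.

For a strictly upper triangular $U\in\mathbb R^{N\times N}$ and $w\in\mathbb R^N$, define
$$L=K^T(UH+we_N^T)-HUK .$$
With the convention $\beta_NU_{j,N+1}=w_j$, put
$$\omega_j=\beta_jU_{j,j+1},\qquad \delta_j=(d_{j-1}-d_{j+1})\beta_{j-1}\beta_jU_{j-1,j+1},\qquad D_j=\omega_j-\omega_{j-1}+\delta_j,$$
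where $\omega_0=\delta_0=\delta_1=0$, and let $D=\operatorname{diag}(D_j)$. Note that $\delta_j=0$ unless exactly one neighbor of $j$ is special. We call $j$ a *pole change* if $d_j\ne d_{j+1}$.

Let $R\ge2$ bound $N$, $\kappa$ and all $|\alpha_j|,\beta_j$ with $j\le N$. We write $O^*(x)$ for a quantity of norm at most $R^Cx$.

**Proposition 2.2.** Suppose that $L-L^T=O^*(e)$, and that $\omega_j=O^*(e)$ at all pole changes. Then:

(a) $L=D+O^*(e)$.

(b) If $p<N$ is special and $p\pm2$ are not, then $(1+\alpha_p)(\delta_{p-1}+\delta_{p+1})=O^*(e)$.

(c) On each segment, $L_{\mathcal I}=JZ_+-Z_-J$, where $Z_+=(UP+we_N^T)_{\mathcal I}$ and $Z_-=(P^TU)_{\mathcal I}$ are upper triangular with diagonals $O^*(e)$. If $J$ is invertible, then
$$\sum_{j\in\mathcal I}(J^{-1})_{jj}D_j=O^*\big(e\,(1+\|J^{-1}\|)\big). \tag{2.4}$$

*Proof.* After bordering all matrices with the index $N+1$, the matrix $L$ is the leading block of
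$$UH-HU+H(dU-Ud)H. \tag{2.5}$$
Here $UH-HU$ is upper triangular with diagonal $\omega_j-\omega_{j-1}$. On and below the diagonal of (2.5), the first superdiagonal of $dU-Ud$ contributes only multiples of the $\omega_j$ at pole changes. Its second superdiagonal contributes $\operatorname{diag}(\delta_j)$, and the others contribute nothing. This proves (a) on and below the diagonal, and the near symmetry of $L$ gives the rest.

Expanding two entries of (2.5) gives
$$\begin{aligned}\beta_{p-1}L_{p-1,p}&=(1+\alpha_p)\delta_{p-1}+\beta_{p-1}\beta_pU_{p-1,p+1}+O^*(e),\\ \beta_pL_{p,p+1}&=(1+\alpha_p)\delta_{p+1}-\beta_{p-1}\beta_pU_{p-1,p+1}+O^*(e).\end{aligned}$$
Their sum and (a) prove (b). For $p=1$ only the second identity is needed.

For (c), write $L=K^T(UP+we_N^T)-P^TUK$ and use the structure of $K$ and $P$. If $\mathcal I$ lies between $p$ and $p'$, the only possibly nonzero diagonal entries of $Z_+$ and $Z_-$ are $\omega_{p'-1}$ and $\omega_p$, respectively. Finally, $\operatorname{tr}(J^{-1}L_{\mathcal I})=\operatorname{tr}Z_+-\operatorname{tr}Z_-$. ∎

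For a run, we always define $U$ and $w$ by $Q^TQ=I+U+U^T$ and $w=Q^Tr$. Then (2.2) gives
$$K^TQ^TAQK=K^TH+K^TU^TH+HUK+L-K^TQ^T\Delta. \tag{2.6}$$

**Proposition 2.3.** For a run, let $e$ bound $\|\Delta_j\|$ for all $j\le N$, and $|\omega_j|$ at all pole changes $j\le N$. Then Proposition 2.2 applies. Moreover:

(a) For special $p\le N$, we have $(1+\alpha_p)\,q_p^T(I+A)^{-1}q_p=1+O(e)$.

(b) On each segment, $\sum_{j\in\mathcal I}(1+q_j^TAq_j)D_j=O^*(e)$.

(c) If $e+\|D_{\mathcal I}\|\le R^{-C}$, then $J$ is invertible and $J^{-1}=O^*(1)$.

*Proof.* The first three terms on the right of (2.6) have a symmetric sum, so $L-L^T=O^*(e)$. For (a), multiply (2.1) at $j=p$ by $q_p^T(I+A)^{-1}$.

Let $Y=(Q^T(I+A)Q)_{\mathcal I}$. By (2.2), $YJ=I+Z_++Z_-^T+O^*(e)$. Since $Z_\pm$ are upper triangular with small diagonals,
$$\operatorname{tr}(YL_{\mathcal I})=\operatorname{tr}(YJZ_+)-\operatorname{tr}(JYZ_-)=\operatorname{tr}(Z_-^TZ_+)-\operatorname{tr}(Z_+^TZ_-)+O^*(e)=O^*(e).$$
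This proves (b).

The maps $X\mapsto X+Z_-^TX+XZ_\pm$ are triangular with diagonal $1+O(e)$, and they act on a space of bounded dimension. Their inverses are therefore $O^*(1)$. Let $X$ solve $X+Z_-^TX+XZ_-=Y$. Then $E=XJ-I$ satisfies
$$E+Z_-^TE+EZ_+=XL_{\mathcal I}+O^*(e).$$
Under the assumption of (c) we get $\|E\|\le1/2$, and the claim follows. ∎

By (2.4), each cycle multiplies the defect $\delta$ by the ratio of the first and last diagonal entries of $J^{-1}$. This ratio can differ from $1$ as soon as a segment has two indices, that is, when $m\ge3$.

## 3. Description of the example

**Theorem 3.1.** Let $k\ge1$ and $m\ge3$. For all sufficiently large $\kappa$, there are a symmetric matrix $A$ of order at most $\kappa^{1/4}$ with extreme eigenvalues $\kappa^{\pm1/2}$, a unit vector $b$, and a $u$-run with $u=\exp(-c\kappa^{1/4})$, with the following properties.

(a) All operations are exact, except that two of the $\alpha_j$ are perturbed by relative amounts at most $u$. All $\beta_j$ are positive, and all $T_i$ are defined and nonsingular.

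(b) For $f(x)=x^{-1}$ and every $i\ge1$,
$$\|A^{-1}b-y_i\|_A\ge\tfrac12\|A^{-1}b\|_A .$$

(c) For $f(x)=x^{-1/2}$ and every $i\ge1$, either $T_i$ has a negative eigenvalue or $\|A^{-1/2}b-y_i\|\ge\frac12\|A^{-1/2}b\|$.

We prescribe the coefficients of the first $n$ steps and then solve for $A$. The coefficients first amplify one perturbation and then damp it, so that a second small perturbation can cancel the remaining defect. This process changes the sign of a determinant that all later steps conserve, and the new sign prevents convergence.

### 3.1. The coefficients

Let $s$ be large, $n=N_{2s+2}$, $p_*=p_{s+1}$ and $\langle j\rangle=1+|j-p_*|$. We call the $sm$ indices $p_1-1,\dots,p_*-2$ and their mirror images about $p_*$ *light*. The other $k+2m$ indices in $\{1,\dots,n\}$ are *heavy*. They form three groups, at the beginning, in the middle and at the end.

We use two parameters $0<h<1/100$ and $\nu\ge4$, which will be fixed in Proposition 3.2 independently of $s$. For $1\le j<p_*$, put
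$$c_j=\begin{cases}h&\text{if } j\equiv p_*-2\pmod m,\\ 1/20&\text{if } j\equiv p_*-1\pmod m,\\ 1/10&\text{otherwise.}\end{cases}$$
Put $c_j=c_{2p_*-1-j}$ for $p_*\le j<n$, and $c_0=c_n=0$. Let $\varphi\in\mathbb R^n$ have alternating signs, with $|\varphi_j|=1$ at light indices and $|\varphi_j|=\nu$ at heavy ones, except that $|\varphi_{p_*+1}|=2\nu$. Define $H$ by
$$\alpha_j=\frac{c_{j-1}+c_j}{\varphi_j^2},\qquad \beta_j=\frac{c_j}{|\varphi_j\varphi_{j+1}|},\qquad\text{so that}\qquad y^THy=\sum_{j<n}c_j\Big(\frac{y_j}{\varphi_j}-\frac{y_{j+1}}{\varphi_{j+1}}\Big)^2 .$$
Then $0\preceq H\preceq\frac25I$ and $H\varphi=0$. Hence $K$ is invertible, $K\varphi=\varphi$, and $\frac35H\preceq K^TTK\preceq H$. The matrix $T$ has spectrum in $[0,\frac23]$ and kernel spanned by $\varphi$.

Put $\Lambda=(T+n^{-2}I)^{1/2}$. For $x=a\varphi+x'$ with $x'\perp\varphi$, let $\mathcal E=\|T^{1/2}x\|$. We claim that
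$$\|x'\|_\infty+\|K^{-1}x'\|_\infty\lesssim\sqrt n\,\mathcal E. \tag{3.1}$$
Indeed, $y=K^{-1}x'$ satisfies $y^THy\lesssim\mathcal E^2$, and $\|y-x'\|\le\mathcal E$ by (2.3). By Cauchy–Schwarz, any two of the numbers $x'_j/\varphi_j$ differ by $O(\sqrt n\,\mathcal E)$. Their mean with weights $\varphi_j^2$ is zero, which proves (3.1). Since $\|\varphi\|^2\asymp n$, it follows that
$$\|\Lambda x\|\lesssim\mathcal E+\frac{|a|}{\sqrt n},\qquad \|x\|_\infty+\|K^{-1}x\|_\infty\lesssim\sqrt n\,\|\Lambda x\|. \tag{3.2}$$

### 3.2. Eigenvectors of the projected matrix

Let $\chi_j(x)=x/(1-d_jx)$ and $\mathcal H(x)=H-\operatorname{diag}(\chi_j(x))$, so that $H-xK=(I-xd)\mathcal H(x)$. Thus $Tv=\theta v$ if and only if $y=K^{-1}v$ satisfies $\mathcal H(\theta)y=0$. In the variables $z_j=y_j/\varphi_j$, this equation reads
$$c_j(z_j-z_{j+1})+c_{j-1}(z_j-z_{j-1})=\chi_j(\theta)\varphi_j^2z_j. \tag{3.3}$$

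**Proposition 3.2.** We can choose $h$, $\nu$ and $x_0>0$, independently of $s$, so that the following holds. There are numbers $\ell(\theta)\ge1$ with $\sum_\theta\ell(\theta)^2\lesssim n^2$, the sum being over the eigenvalues of $T$, such that for each eigenpair with $\|v\|=1$:

(a) every solution of (3.3) on the indices after $i$ satisfies $|z_j|\lesssim\langle i\rangle\,\ell(\theta)\,(|z_i|+|z_{i+1}|)$ for $j>i$;

(b) $|y_i|\lesssim\langle i\rangle/\sqrt n$ for all $i$;

(c) if $\theta\le x_0$, then $|y_i|\lesssim\langle i\rangle|y_n|$ for all $i$.

*Proof.* We use the standard transfer matrices of periodic Jacobi matrices. Let $B(x)$ map $(z_{j+1},z_j)$ to $(z_{j+m+1},z_{j+m})$ for (3.3) with parameter $x$, where $c_j=h$ and $j+1,\dots,j+m$ belong to the left light stretch. The same matrix describes the right stretch, read from right to left. We have $\det B=1$. Writing $\operatorname{tr}B=2\cos t$, we get
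$$B^l=s_lB-s_{l-1}I,\qquad s_l=\frac{\sin lt}{\sin t}. \tag{3.4}$$

*Choice of $h$ and $x_0$.* The value $z_j$ influences $z_{j+m}$ only through $hz_j$, and computing $z_{j+m}$ involves no division by $h$. We can therefore fix $h$ so that $|B_{22}(x)|\le\frac12$ on $[0,1]$.

In the variables $z_{j+1}$ and $c_j(z_{j+1}-z_j)$, one step at a light index has the matrix
$$\begin{bmatrix}1&1/c_j\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-\chi_j&1\end{bmatrix}.$$
Hence $\operatorname{tr}B(x)=2-mx\sum c_j^{-1}+O(x^2)$, with the sum over one period. Fix $x_0$ so that $\sqrt x\lesssim t\le\pi/2$ on $[0,x_0]$.

*Choice of $\nu$.* We show that, for large $\nu$, every eigenvalue satisfies $|\operatorname{tr}B(\theta)|\le2$. Otherwise $\theta>x_0$ and $|s_{s+1}|\ge|s_s|\ge1$. The matrix $F=B^s$ then satisfies
$$|F_{11}|=|s_{s+1}-B_{22}s_s|\ge|s_s|/2,\qquad F_{12}=s_sB_{12},\qquad F_{21}=s_sB_{21}.$$
Let $z_-$ and $z_+$ be the values at the outer and inner heavy neighbors of a light stretch. The values at the two ends of the stretch are $(z_+-F_{12}z_-)/F_{11}$ and $(F_{21}z_++z_-)/F_{11}$. They are at most $C_0\max|z_\pm|$ in modulus, with $C_0\ge1$ independent of $\nu$ and $s$.

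Take a heavy index $j$ that maximizes $|z_j|$ among the heavy indices. Then (3.3) gives
$$\tfrac12x_0\nu^2|z_j|\le\tfrac15(1+C_0)|z_j|.$$
We fix $\nu$ so large that this forces $z_j=0$. Then $z_1=0$, so $z=0$, a contradiction.

Thus $t=t(\theta)\in[0,\pi]$ for every eigenvalue. Put $\ell(\theta)=\min\{s,1/\sin t\}$. By (3.4), $\|B^{\pm l}\|\lesssim\min\{1+l,\ell(\theta)\}$ for $0\le l\le s$. Starting from $i$, the left stretch contributes a factor $O(\langle i\rangle)$, the right stretch $O(\ell(\theta))$, and the heavy indices $O(1)$. This proves (a).

*Counting.* The matrix $\mathcal H(x)$ is strictly decreasing in $x$. So the number of eigenvalues of $T$ in $[x_1,x_2)$ is the increase in the number of negative eigenvalues of $\mathcal H$ between $x_1$ and $x_2$. This count changes by $O(1)$ if we delete the heavy indices and close each light stretch into a cycle with coefficient $h$.

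The cyclic problem has nullity at most $2$, and it is singular only when $t(x)\in(2\pi/s)\mathbb Z$. Since $\operatorname{tr}B$ is a fixed nonconstant rational function, each value of $t$ is taken $O(1)$ times, and the set where $t$ is real and $\sin t\le\tau$ consists of $O(1)$ intervals. Hence $O(1+s\tau)$ eigenvalues satisfy $\sin t\le\tau$. The $l$-th largest $\ell(\theta)$ is therefore $O(s/l)$, and $\sum\ell(\theta)^2\lesssim n^2$.

*Proof of (b).* Let $X_l=B^lX_0$, $0\le l\le s$, be the pairs of values of $z$ along the left stretch. They satisfy $\sum\|X_l\|^2\lesssim1$ and
$$X_s=2\cos(lt)X_{s-l}-X_{s-2l},\qquad 1\le l\le s/2.$$
Averaging squared norms over $l$ gives $\|X_s\|^2\lesssim1/n$. The pair $X_s$ lies within distance $2$ of $p_*$, and propagating it to $i$ costs a factor $O(\langle i\rangle)$.

*Proof of (c).* Rescale so that $z_n=1$. For $\theta=0$ the solution is constant. Hence the pair at the outer end of the right stretch is $X_0=(1,1)^T+O(\theta)$, and $(B-I)X_0=O(\theta)$. By (3.4),
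$$B^sX_0=s_s(B-I)X_0+\frac{\cos((s-\frac12)t)}{\cos(t/2)}X_0=O(1).$$
We then propagate from the middle as in (b). ∎

### 3.3. The two perturbations

Let $j_1=p_1-2$ and $j_2=p_{2s+1}+1$. Neither is a pole change. We prescribe $\omega_{j_1}$ and $\omega_{j_2}$, and set all other $\omega_j$, $j\le n$, equal to zero.

There are unique $U$ and $w$ with these $\omega_j$ and with $L_{ij}=0$ for $i<j$. Indeed, the equations in column $j$ determine the first $j-1$ entries of $\beta_jU_{\cdot,j+1}$ from data already known. Their matrix is a leading block of $I+H(d-d_{j+1}I)$, which is invertible because $\|H\|\le\frac25$. By (2.5), $L$ is also upper triangular. Hence $L=D$, and Proposition 2.2 holds with $e=0$.

Put $\sigma_i=-\delta_{p_i-1}$, so that $\sigma_0=0$ and $\delta_{p_i+1}=\sigma_i$. Let $\gamma_j=(J^{-1})_{jj}$ for the segment containing $j$. On the $i$-th segment, (2.4) becomes
$$\gamma_{p_i-1}\,\sigma_i=\gamma_{p_{i-1}+1}\,\sigma_{i-1}+\sum_{j,\,j+1\in\mathcal I}(\gamma_j-\gamma_{j+1})\,\omega_j. \tag{3.5}$$
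Since $0\preceq H_{\mathcal I}\preceq\frac25I$, we have $1+\alpha_j\le\gamma_j\le1+\frac53\alpha_j$.

The segments $2,\dots,s$ have identical coefficients. Their first index has $\alpha_j\ge1/10$, and their last has $\alpha_j=h+1/20<3/50$. Each of them therefore multiplies $\sigma_{i-1}$ by the same constant $\Gamma>1$. Their mirror images, the segments $s+3,\dots,2s+1$, divide it by $\Gamma$. The two middle segments multiply it by factors in $[\frac35,\frac53]$.

At $j=j_1$ and $j=j_2$, one of the indices $j,j+1$ is heavy and the other is light, so $|\gamma_j-\gamma_{j+1}|\ge\frac1{20}-\frac1{48}$. Given $\sigma>0$, we can thus choose $\omega_{j_1}$ so that $\sigma_{s+1}=\sigma$, and then $\omega_{j_2}$ so that $\sigma_{2s+2}=0$. We obtain
$$\delta_n=0,\qquad|\omega_{j_1}|+|\omega_{j_2}|\lesssim\sigma\Gamma^{-s},\qquad\sum_j\langle j\rangle^2|D_j|\lesssim\sigma. \tag{3.6}$$
Among $p_1,\dots,p_{2s+1}$, only $p_*$ has neighbors with different $|\varphi_j|$. Hence, for large $s$,
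$$\varphi^TD\varphi=3\nu^2\sigma+(\nu^2-1)(\omega_{j_1}-\omega_{j_2})\asymp\sigma.$$
We choose $\sigma$ so that
$$\varphi^TD\varphi=\eta/n,$$
where $\eta>0$ is a small constant. Until $\eta$ is fixed in Section 3.5, implied constants do not depend on it.

**Proposition 3.3.** We have $\|Ue_n\|\lesssim\eta/\sqrt n$ and $\|U\|+\|\Lambda U\Lambda^{-1}\|\lesssim\eta$.

*Proof.* The equation $L=D$ is equivalent to
$$UH+we_n^T-TUK=K^{-T}D. \tag{3.7}$$
Let $(\theta,v)$ be a unit eigenpair of $T$, and put $y=K^{-1}v$ and $\zeta=(I-\theta d)U^Tv$. Multiplying (3.7) by $v^T$ gives
$$\mathcal H(\theta)\zeta+(v^Tw)e_n=Dy,\qquad\zeta_1=0. \tag{3.8}$$
This is the recurrence (3.3), after rescaling, with a source term and zero initial data. By superposition, Proposition 3.2(a),(b) and (3.6),
$$\|\zeta\|_\infty+|v^Tw|\lesssim\ell(\theta)\sum_i\langle i\rangle|D_iy_i|\lesssim\ell(\theta)\,\sigma/\sqrt n .$$
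Summing squares over $\theta$ shows that $w$ and every column of $U$ have norm $O(\sigma\sqrt n)$. In particular, $\|U\|_F\lesssim\sigma n\asymp\eta$.

Multiplying (3.8) by $y^T$ gives $(v^Tw)y_n=y^TDy$, and $y_n\ne0$. For $\theta\le x_0$, Proposition 3.2(c) then yields $|v^Tw|\lesssim\sigma|y_n|=\sigma|v^TK^{-T}e_n|$. By (3.2), $\|\Lambda^{-1}K^{-T}e_j\|\lesssim\sqrt n$ for all $j$. Splitting the spectrum at $x_0$, we get
$$\|\Lambda^{-1}w\|^2\lesssim\sigma^2\|\Lambda^{-1}K^{-T}e_n\|^2+\|w\|^2\lesssim\sigma^2n .$$
By (3.7), $E=UT-TU$ equals $K^{-T}DK^{-1}-we_n^TK^{-1}$. Therefore $\|\Lambda^{-1}E\Lambda^{-1}\|_F\lesssim\sigma n$.

In an eigenbasis of $T$, where $\Lambda=\operatorname{diag}(\lambda_i)$, the $(i,l)$ entry of $\Lambda U\Lambda^{-1}-U$ is $-E_{il}/(\lambda_l(\lambda_i+\lambda_l))$. Its modulus is at most $|E_{il}|/(\lambda_i\lambda_l)$, which proves the last bound. ∎

### 3.4. The first $n$ steps

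For small $\eta$, the matrix $W=I+U+U^T$ is positive definite. Define
$$Q=W^{1/2},\qquad b=Qe_1,\qquad r=Q^{-1}w,\qquad A=Q^{-1}\big(T+U^TT+TU+K^{-T}DK^{-1}\big)Q^{-1}.$$
The matrix $A$ is symmetric, and (3.7) gives $AQK=QH+re_n^T$. We put $\beta_n=\|r\|$ and $\beta_nq_{n+1}=r$.

The columns of $Q$ are unit vectors, so we have $n$ steps of a run with $\Delta=0$. All steps except $j_1$ and $j_2$ are exact. In those two steps $M_j=M_{j+1}$, so $\alpha_j\asymp1$ differs from the value of an exact step by $|\omega_j|$.

Let $x=a\varphi+x'$ as in (3.1). By (3.1), (3.2), (3.6) and Proposition 3.3,
$$|x^TTUx|\lesssim\eta\,\mathcal E\Big(\mathcal E+\frac{|a|}{\sqrt n}\Big),\qquad x^TK^{-T}DK^{-1}x=\frac{\eta a^2}{n}+O\Big(\frac{\eta|a|\mathcal E}{\sqrt n}+\eta\,\mathcal E^2\Big).$$
Consequently,
$$\|Qx\|_A^2=\big(1+O(\sqrt\eta)\big)\Big(\frac{\eta a^2}{n}+\mathcal E^2\Big). \tag{3.9}$$
We have $na^2\le\|x\|^2\lesssim na^2+n^2\mathcal E^2$ and $\mathcal E^2\le\frac23\|x\|^2$. For small $\eta$ it follows that
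$$c\,\eta\,n^{-2}I\preceq A\preceq I. \tag{3.10}$$
The same estimates give $b^TQx=x_1+(Ux)_1=(1+O(\eta))\,a\varphi_1+O(\sqrt n\,\mathcal E)$. Maximizing $(b^TQx)^2/\|Qx\|_A^2$ over $x$, we obtain
$$\|A^{-1}b\|_A^2=\|A^{-1/2}b\|^2=\big(1+O(\sqrt\eta)\big)\,\varphi_1^2\,n/\eta. \tag{3.11}$$

Now let $N_i<n$. Then $T_i$ is positive definite, since $\varphi_n\ne0$. Let $x$ be $T_i^{-1}e_1$ padded with zeros, so that $\mathcal E^2=x_1$. Since $x_n=0$, (3.1) gives $|a|+|x_1|\lesssim\sqrt n\,\mathcal E$, and hence $\mathcal E^2\lesssim n$. By (3.9),
$$\|Q_iT_i^{-1}e_1\|_A^2\lesssim n,\qquad\|Q_iT_i^{-1/2}e_1\|^2\lesssim n. \tag{3.12}$$
Comparing with (3.11), these iterates have relative error $1-O(\sqrt\eta)$ for both functions.

### 3.5. All later cycles

We continue the run with exact steps. Define
$$R_j=q_j^TA^{-1}q_j-d_j>0,\qquad g_j=\beta_jq_j^TA^{-1}q_{j+1},\qquad G_j=\begin{bmatrix}\beta_j^2R_{j+1}&\frac12-g_j\\ \frac12-g_j&R_j\end{bmatrix}.$$

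**Proposition 3.4.** Let $m\ge3$, let $A$ be positive definite and let $n+1$ be special. Consider a run with all $\Delta_j=0$, and with $\omega_j=0$ for $j\ge n$ and at all pole changes. Assume that $\beta_1,\dots,\beta_n>0$, $\delta_n=0$ and $\det G_n>0$. Then all $\beta_j$ are positive, and $J$ is invertible on every segment after $n$.

Moreover, let $\varphi$ solve $\beta_j\varphi_{j+1}+\alpha_j\varphi_j+\beta_{j-1}\varphi_{j-1}=0$ for $j\ge1$, with $\varphi_1\ne0$. Let $\Phi$ be the value of the quadratic form $G_n$ at $(\varphi_n,\beta_n\varphi_{n+1})$. If $N_i\ge n$ and $T_i$ is defined and nonsingular, then
$$\|A^{-1}b-Q_iT_i^{-1}e_1\|_A^2\ge\varphi_1^2\,\det G_n/\Phi .$$

*Proof.* Apply Proposition 2.2(b) and Proposition 2.3 with $e=0$, one segment at a time. They show that $\delta_j=0$ for all $j\ge n$, and that the later matrices $J$ are invertible.

For $j>n$, multiply (2.1) by $A^{-1}$ and take inner products with $q_j$ and with $\beta_jq_{j+1}-\beta_{j-1}q_{j-1}$. This gives
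$$g_j+g_{j-1}+\alpha_jR_j=1,\qquad \beta_j^2R_{j+1}-\beta_{j-1}^2R_{j-1}+\alpha_j(g_j-g_{j-1})=\delta_j=0 .$$
If $\beta_{j-1}>0$, these identities say that
$$V_j^TG_jV_j=G_{j-1},\qquad V_j=\begin{bmatrix}0&1/\beta_{j-1}\\-\beta_{j-1}&-\alpha_j/\beta_{j-1}\end{bmatrix}.$$
Since $\det V_j=1$, the determinant of $G_j$ is conserved. As $\beta_j=0$ would give $\det G_j=-\frac14$, induction shows that all $\beta_j$ are positive.

The matrix $V_j$ maps $(\varphi_{j-1},\beta_{j-1}\varphi_j)$ to $(\varphi_j,\beta_j\varphi_{j+1})$. So the positive definite form $G_j$ has the value $\Phi$ at the latter pair for every $j\ge n$. Minimizing over its second argument gives
$$\Phi\ge\varphi_j^2\det G_n/R_j .$$
Take $j=p_i$. By (2.2), the residual of the $i$-th iterate is $(\varphi_1/\varphi_j)q_j$. Since $d_j=0$, the squared energy error is $\varphi_1^2R_j/\varphi_j^2$, and the claim follows. ∎

*Proof of Theorem 3.1.* In our example $\varphi_{n+1}=0$ and $AQ\varphi=\varphi_nr$. Thus $r\ne0$, and $\Phi=\|Q\varphi\|_A^2=\eta/n$. By Proposition 3.3,
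$$g_n=\frac{q_n^TQ\varphi}{\varphi_n}=1+\frac{\varphi^TUe_n}{\varphi_n}=1+O(\eta).$$
Cauchy–Schwarz gives $\beta_n^2R_{n+1}R_n\ge g_n^2$, so
$$\det G_n\ge g_n-\tfrac14=\tfrac34-O(\eta).$$
By Proposition 3.4 and (3.11), the squared relative energy error is at least $\frac34-O(\sqrt\eta)$ whenever $N_i\ge n$ and $T_i$ is nonsingular. Fix $\eta$ so that this bound and those from (3.12) give relative errors above $0.6$. Then take $s\asymp\kappa^{1/4}$, with a constant small enough that $n+2\le\kappa^{1/4}$ and, by (3.10), $A\succeq2\kappa^{-1/2}I$. By (3.6), the two perturbations are at most $\exp(-c\kappa^{1/4})$.

It remains to remove singular projected matrices. Replace $A$ by $\lambda(I+A)-I$, with $\lambda<1$ close to $1$. The same vectors form a run if we divide every $J$ by $\lambda$, multiply $1+\alpha_p$ by $\lambda$ for special $p$, and keep the $\beta_j$ at pole changes. Each $T_i$ becomes $\lambda(I+T_i)-I$.

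For $\lambda$ outside a countable set, all these matrices are nonsingular. Those with $N_i\ge n$ have a negative eigenvalue, because their leading block of order $n$ has the eigenvalue $\lambda-1$. The conditions $\omega_j=0$ and $\delta_n=0$ are preserved. Our error bounds involve only $A$ and the first $n$ steps, so they persist by continuity, and Proposition 3.4 again covers all later iterates.

Finally, append the eigenvalues $\kappa^{\pm1/2}$ to $A$ and pad all vectors with zeros. ∎

## 4. Analysis and comparison with existing results

### 4.1. Theoretical results

We now show that the size of the perturbations in Theorem 3.1 is optimal.

**Theorem 4.1.** Let $k\ge1$, $m\ge3$ and $0<\varepsilon\le\frac12$, and let $A$ have spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. If $u\le\varepsilon^{C\kappa^{1/4}}$, then every $u$-run has a cycle $i\le C\kappa^{1/4}\log(1/\varepsilon)$ such that $T_1,\dots,T_i$ are defined and positive definite, and
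$$\begin{aligned}\|A^{-1}b-y_i\|_A&\le\varepsilon\,\|A^{-1}b\|_A&&\text{for } f(x)=x^{-1},\\ \|f(A)b-y_i\|&\le\kappa^C\varepsilon\,\|f(A)b\|&&\text{for every } f \text{ in (1.1).}\end{aligned}$$
For $m=2$ the same conclusions hold with $u\le(\varepsilon/\kappa)^C$ and $i\le C\kappa^{1/4}\log(\kappa/\varepsilon)$.

Together with Theorem 3.1, this determines the precision.

**Corollary 4.2.** Let $u_*(\kappa)$ be the supremum of the $u$ such that every $u$-run, for every $b$ and every $A$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, has an iterate for $A^{-1}b$ with relative energy error below $\frac12$. For fixed $k$ and $m$, as $\kappa\to\infty$,
$$\log(1/u_*)=\Theta(\kappa^{1/4})\quad\text{if } m\ge3,\qquad\qquad \log(1/u_*)\le C\log\kappa\quad\text{if } m=2 .$$

The idea behind Theorem 4.1 is that a cycle can amplify errors strongly only if it contains a small $\beta_j$, and a small $\beta_j$ speeds up convergence.

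Put $g=1/(1+2\sqrt\kappa)$. We call the end $N$ of a segment *good* if $K$ is invertible and $T$ has spectrum in $[\frac12\kappa^{-1/2},2\kappa^{1/2}]$. By (2.3), a good $N$ satisfies
$$gI\preceq H\preceq2\sqrt\kappa\,I,\qquad gI\preceq J\preceq I\ \text{ on every segment}. \tag{4.1}$$

**Proposition 4.3.** Consider a $u$-run with special indices as in Section 2.2 and $u\le\kappa^{-C}$. Let $N$ be the end of a segment, and assume that the end of the previous segment, if there is one, is good. Then the coefficients of the first $N$ steps are at most $\kappa^C$ in modulus. If also $e=u+\max_{j\le N}|\delta_j|\le(\kappa N)^{-C}$, then $N$ is good and
$$\|Q^TAQ-T-U^TT-TU\|\le(\kappa N)^Ce. \tag{4.2}$$

*Proof.* Multiply (2.1) by $M_{j+1}^{-1}$. Taking the inner product with $q_j$, and then taking norms, gives $|\alpha_j|+\beta_j\le\kappa^C(1+\beta_{j-1})$. By (4.1), this estimate is needed for at most $k+m$ consecutive steps. This proves the first claim.

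Proposition 2.3(c) now gives $\|K^{-1}\|\le(\kappa N)^C$, and (4.2) follows from (2.6) and Proposition 2.2(a).

Let $X=T-\kappa^{-1/2}I$ or $X=\kappa^{1/2}I-T$. By (4.2), $X+U^TX+XU\succeq-e'I$ with $e'=(\kappa N)^Ce$. Following [15], put $V=U(I+U)^{-1}$. This matrix is nilpotent, and $\|V\|\le1$ because $(I+U)^T(I+U)-U^TU=Q^TQ\succeq0$. Since $(I+U)^{-1}=I-V$,
$$X-V^TXV=(I-V)^T(X+U^TX+XU)(I-V)\succeq-4e'I.$$
Iterating $N$ times gives $X\succeq-4Ne'I$, so $N$ is good. ∎

The next result is a form of the Combes–Thomas weight argument [5].

**Proposition 4.4.** Let $G\succeq gI$ be symmetric of order $N'$, and let $j_1<\dots<j_i<N\le N'$. Suppose that, for each $l$, the only entry that can couple the indices up to $j_l$ with the later ones is $G_{j_l,j_l+1}$. Let $a_l>0$ satisfy $a_l^2|G_{j_l,j_l+1}|\le g/2$, and put $\Psi=\prod_l(1+a_l)$. If $G_{[N]}$ is the leading block of order $N$, then
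$$|(G^{-1})_{N1}|\le\frac{\sqrt2}{g\Psi},\qquad (G_{[N]}^{-1})_{11}\ge\Big(1-\frac2{\Psi^2}\Big)(G^{-1})_{11}.$$

*Proof.* Let $x=G^{-1}e_1$, $\psi_j=\prod_{j_l<j}(1+a_l)$ and $z_j=\psi_jx_j$. Then
$$z^TGz=x_1-\sum_lG_{j_l,j_l+1}(\psi_{j_l+1}-\psi_{j_l})^2x_{j_l}x_{j_l+1}\le x_1+\frac g2\|z\|^2 .$$
Hence $g\|z\|^2\le z^TGz\le2x_1\le2/g$, which gives the first bound. The vector $x-z/\Psi$ is supported on the first $N$ indices. By Galerkin optimality, $x_1-(G_{[N]}^{-1})_{11}\le z^TGz/\Psi^2$, which gives the second. ∎

*Proof of Theorem 4.1.* All lengths and coefficients below are bounded by a fixed power of $\kappa/\varepsilon$, which we take as $R$ in the notation $O^*$. Assume first that $m\ge3$.

*Amplification.* Suppose that $N_l$ is good. Among the $\beta_j$ with $j$ and $j+1$ in the $l$-th segment, let $\beta_{j_l}$ be the smallest. Put
$$\rho_l=\max\{\beta_{j_l},g\}\le1,\qquad a_l=\sqrt{g/(2\rho_l)}\le1.$$
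Let $\gamma_-$ and $\gamma_+$ be the first and last diagonal entries of $J^{-1}$, and let $\gamma_0$ be its corner entry. By (4.1) and Cramer's rule,
$$\gamma_-\le1/\det J,\qquad |\gamma_0|=\prod\beta_j/\det J,\qquad \gamma_0^2\le\gamma_-\gamma_+,$$
where the product is over the off-diagonal entries of the segment. Thus $\gamma_-/\gamma_+\le\prod\beta_j^{-2}$. Also $1\le\gamma_\pm\le1/g$, so in all cases
$$\gamma_-/\gamma_+\le\rho_l^{-2(k+m)}.$$
Put $\Omega_i=\prod_{l\le i}\rho_l^{-2(k+m)}$ and $\Psi_i=\prod_{l\le i}(1+a_l)$. If $N_1,\dots,N_i$ are good, then (2.4), Proposition 2.2(b) and Proposition 2.3(a) give
$$\max_{j\le N_i}|\delta_j|=O^*(u\,\Omega_i). \tag{4.3}$$
Since $\log(1+a_l)\gtrsim\kappa^{-1/4}\rho_l^{-1/2}\gtrsim\kappa^{-1/4}(1+\log(1/\rho_l))$, we also have
$$i+\log\Omega_i\lesssim\kappa^{1/4}\log\Psi_i. \tag{4.4}$$

Suppose that $N_1,\dots,N_{i-1}$ are good and $\Psi_{i-1}<2/\varepsilon$. The coefficients up to step $N_i$ are bounded by Proposition 4.3. Then (4.3), Proposition 2.2(b) and Proposition 2.3(a),(b) show that $\delta_j=O^*(u\,\Omega_{i-1})$ for all $j\le N_i$. By (4.4) and the assumption on $u$, this is below any prescribed power of $\varepsilon/\kappa$. So $N_i$ is good.

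We can therefore continue to the first $i$ with $\Psi_i\ge2/\varepsilon$. There $\Psi_i\le4/\varepsilon$, and (4.4) gives $i\lesssim\kappa^{1/4}\log(1/\varepsilon)$.

*Markov functions.* At any good $N$, the structure of $K$ and $P$ gives
$$S=(I+T)^{-1}=KP^{-1}=\widehat J+\sum_{p\text{ special}}\frac{(Ke_p)(Ke_p)^T}{1+\alpha_p},$$
where $\widehat J$ consists of the blocks $J$ and is zero at the special indices. Thus $S$ is pentadiagonal. If $j$ and $j+1$ lie in one segment, the only entry coupling the indices up to $j$ with the later ones is $-\beta_j$.

For $\tau\ge0$, the matrix $G_\tau=(I+(\tau-1)S)/\max\{1,\tau\}$ has spectrum in $[g,1]$. By (2.2),
$$Q(T+\tau I)^{-1}e_1-(A+\tau I)^{-1}b=(A+\tau I)^{-1}(re_N^T-\Delta)K^{-1}(T+\tau I)^{-1}e_1 .$$
Here $e_N^TK^{-1}=e_N^T(I+T)$ by (2.3). We integrate against $\mu$ and use $f(\kappa^{-1/2})\le\kappa\|f(A)b\|$. This gives
$$\frac{\|f(A)b-Qf(T)e_1\|}{\|f(A)b\|}\le\kappa^C\sup_{\tau\ge0}|(G_\tau^{-1})_{N1}|+O^*(u). \tag{4.5}$$
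At $N=N_i$, Proposition 4.4 bounds the right side by $\kappa^C\varepsilon$, as claimed.

We also record the standard decay bound for banded matrices [8]. Polynomials in $G_\tau$ of degree less than $\lfloor N/2\rfloor$ have zero $(N,1)$ entry, so Chebyshev approximation gives
$$|(G_\tau^{-1})_{N1}|\le(2/g)\,e^{-(N-1)\sqrt g}. \tag{4.6}$$

*Energy norm.* Let $E_0=b^TA^{-1}b\ge\kappa^{-1/2}$ and $x=T^{-1}e_1$. We have $b^TQx=x_1+(Ux)_1$, and (4.2) gives $\|Qx\|_A^2=x_1+2(Ux)_1+O^*(e)$. Hence
$$\|A^{-1}b-Qx\|_A^2=E_0-(H^{-1})_{11}+O^*(e). \tag{4.7}$$
This is an analogue of the finite precision Hestenes–Stiefel identity [17].

For the purpose of the proof, continue the run from $N_i$ with exact steps, declaring every second index special. All new $\delta_j$ vanish by definition. By Proposition 4.3, the new segment ends are good up to some $N'\asymp\kappa^{1/4}\log(\kappa/\varepsilon)$, where the implied constant can be any fixed large number. By (4.5)–(4.7), the tridiagonal matrix $H'$ at $N'$ satisfies
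$$(H'^{-1})_{11}\ge(1-\varepsilon^2/4)E_0.$$
Proposition 4.4 with $G=H'$ now gives $(H^{-1})_{11}\ge(1-\frac34\varepsilon^2)E_0$ at $N_i$. By (4.7), the squared energy error at $N_i$ is at most $\varepsilon^2E_0$.

*The case $m=2$.* On the first segment $\delta_j=O^*(u)$, by Proposition 2.2(b) and Proposition 2.3(a),(b). All later $\delta_j$ vanish by definition. Proposition 4.3 therefore applies up to $N\asymp\kappa^{1/4}\log(\kappa/\varepsilon)$, where (4.5) and (4.6) give a relative Euclidean error at most $\varepsilon/\sqrt\kappa$. Both error bounds follow. ∎

### 4.2. Comparison with other outer iterations

Polynomial Lanczos attains its interval-based error bounds with logarithmically many bits [13]. Theorem 4.1 gives logarithmic precision for $m=2$ as well, where the poles alternate after the first cycle, as in extended Krylov methods [6]. Passing from $m=2$ to $m=3$ increases the worst-case number of bits exponentially.

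The cause is the inserted pole, since $\delta_j=0$ wherever $d_{j-1}=d_{j+1}$. This suggests a way to avoid the problem. One can apply the polynomial version of [3] to the matrix $(I+A)^{-1}$ and the function $x\mapsto f(1/x-1)$, transforming the inner poles accordingly. The outer iteration is then an ordinary Lanczos recurrence, and no pole has to be inserted.

Theorem 3.1 does not conflict with the experiments in [3, 16]. The matrix is specially constructed, $b$ has no component on its two extreme eigenvectors, and the second perturbation is tuned to the first. We have not optimized the constant $c$, and the theorem does not locate a threshold for $\kappa$ in double precision.

## 5. Conclusions

The infinite poles that make rational Krylov compression possible can destroy the stability of the shift-and-invert outer iteration. For fixed $k$ and $m\ge3$, two perturbations of size $\exp(-c\kappa^{1/4})$ can keep the relative energy error for $A^{-1}b$ at least $1/2$ forever. Under arbitrary local errors, $\Theta(\kappa^{1/4})$ bits are necessary and sufficient to rule this out. The dependence on $m$ when it grows with $\kappa$, and the behavior under random rounding errors, remain open.
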